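# Balancing Shapley Values in Data Coalitions by Transferring Data Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation of the Shapley value moves data entries from one owner to another until their ranking flips. Such a move also changes the values of all other owners. We ask how nearly transfers can equalize the whole coalition, and how short all explanations can be made at once. Let $L$ be the largest marginal utility of one entry. For every monotone submodular or supermodular utility, repeatedly moving an arbitrary entry from the richest owner to the poorest brings all Shapley values within $L$ of one another. This is optimal for every number $n$ of owners. For every monotone utility, some allocation has root-mean-square pairwise difference at most $L$. Both results extend to arbitrary target payoffs and rest on a sharp bound on the total effect of one transfer. We also show that under any monotone submodular utility, the data can be dealt so that every explanation has $O(n\log n)$ entries, however large the dataset is. If the curvature is below $1/2$, one entry suffices.

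## 1 Introduction

Data markets often pay the members of a coalition according to the Shapley value [1, 2]. To make these payments understandable, Si and Pei [3] proposed the **counterfactual explanation** of one owner's advantage over another. It is a smallest set of entries whose transfer reverses the advantage. A short explanation says that the advantage rests on a few entries.

An explanation concerns two owners, but a transfer affects everyone. Suppose that Ann, Ben and Chloe each hold a copy of a record worth 6, so each is paid 2. If Ann hands her copy to Ben, the payments become 0, 3 and 3. Chloe gains as much as Ben without taking part. Closing one gap can therefore open others, which raises a question: **can the entries be moved so that all Shapley values are nearly equal, and every remaining advantage has a short explanation?**

Existing tools do not give an answer independent of the number $n$ of owners. In fair division with general additive externalities, removing envy can require $\Omega(\sqrt n)$ items [4]. The rounding analysis used in non-additive discrepancy [5, 6], applied to Shapley values, gives differences of order $L\sqrt{n\log n}$, where $L$ bounds the marginal utility of an entry.

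We show that Shapley values behave much better.

- For submodular or supermodular utilities, transfers from the richest owner to the poorest reduce every difference to at most $L$, whichever entries are chosen (Theorem 3). Even additive utilities allow no better bound.
- For all monotone utilities, the root-mean-square difference can be made at most $L$ (Theorem 4). For every $n$, this is optimal within a factor $\sqrt2$.
- For submodular or supermodular utilities, all explanations can be made short at once. We give one bound that depends only on the curvature (Theorem 5) and one that depends only on $n$ (Theorem 6).

Section 2 formulates the problem and bounds the effect of a transfer. Section 3 balances the Shapley values, and Section 4 turns to explanations. Section 5 reviews related work, Section 6 states the limitations, and Section 7 concludes.

## 2 Problem Formulation and the Effect of a Transfer

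Let $D$ be a set of $m$ entries and $N=\{1,\dots,n\}$ a set of $n\ge2$ owners. As in [3], the **utility** $U:2^D\to\mathbb R$ is monotone and $U(\emptyset)=0$. We write $X+x$ and $X-x$ for adding and removing an element, and put $U(x\mid X)=U(X+x)-U(X)$.

Let $w(x)$ and $\ell(x)$ be the maximum and minimum of $U(x\mid X)$ over $X\subseteq D-x$. Put $L=\max_x w(x)$, and assume $L>0$. The utility is **submodular** if $U(x\mid X)$ is nonincreasing in $X\subseteq D-x$, and **supermodular** if it is nondecreasing.

An **allocation** $A=(A_1,\dots,A_n)$ is a partition of $D$ into possibly empty sets. Copies of a record count as different entries. Put $A_S=\bigcup_{k\in S}A_k$, and let $\psi(A)$ be the Shapley vector of the game $S\mapsto U(A_S)$. Its coordinates are nonnegative and sum to $U(D)$. A **target** is any vector $t$ with these two properties. All norms are Euclidean.

Let $S_p$ denote a random set containing each eligible owner independently with probability $p$. Owen's formula [7] gives the Shapley value of player $i$ in a game $v$ as
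$$\int_0^1\mathbb E\,[v(S_p+i)-v(S_p)]\,dp,\qquad S_p\subseteq N-i. \tag{1}$$
Conditioning on the presence of $j$ gives the **differential Shapley value** of [3, Theorem 2] in the form
$$\Psi_{ij}=\psi_i-\psi_j=F_{ij}(A_i)-F_{ij}(A_j),\qquad F_{ij}(X)=\int_0^1\mathbb E\,U(A_{S_p}\cup X)\,dp, \tag{2}$$
where $S_p\subseteq N\setminus\{i,j\}$. The function $F_{ij}$ is monotone and is unaffected by transfers between $i$ and $j$.

If $\Psi_{ij}>0$, the **explanation size** $c(i,j)$ is the least number of entries whose transfer from $i$ to $j$ makes $\Psi_{ij}<0$. Otherwise we put $c(i,j)=0$. By (2), transferring all of $A_i$ reverses an advantage, so $c(i,j)\le|A_i|$.

The dual utility $U^*(X)=U(D)-U(D\setminus X)$ is monotone and has the same $w$ and $\ell$. Reversing the order of the owners shows that it gives every allocation the same Shapley vector as $U$. Since $U^*$ is submodular when $U$ is supermodular, the supermodular cases below follow from the submodular ones.

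Now consider transferring $x\in A_i$ to $j$. Let $O=N\setminus\{i,j\}$, and for $S\subseteq O$ define
$$a(S)=U\bigl(x\mid A_S\cup(A_i-x)\bigr),\qquad b(S)=U(x\mid A_S\cup A_j).$$
For a set function $g$, write $\hat g(p)=\mathbb E\,g(S_p)$. Differentiation gives
$$\hat g'(p)=\sum_k\mathbb E\,[g(S_p+k)-g(S_p-k)]. \tag{3}$$
For $k\in O$, put
$$a_0=\int_0^1(1-p)\hat a\,dp,\qquad a_1=\int_0^1p\,\hat a\,dp,\qquad \alpha_k=\int_0^1p(1-p)\,\mathbb E[a(S_p-k)-a(S_p+k)]\,dp.$$
Define $b_0,b_1,\beta_k$ from $b$ in the same way. We call $\varphi=a_1+b_1\ge0$ the **weight** of the transfer.

**Lemma 1 (Effect on Each Owner).** *The transfer changes $\psi$ by the vector $\Delta$ with*
$$\Delta_i=-(a_0+b_1),\qquad \Delta_j=b_0+a_1,\qquad \Delta_k=\alpha_k-\beta_k\quad(k\in O).$$
*Moreover, $\sum_k\alpha_k=a_0-a_1$ and $\sum_k\beta_k=b_0-b_1$.*

*Proof.* For $S\subseteq O$, the worth of $S+i$ falls by $a(S)$ and the worth of $S+j$ rises by $b(S)$. No other coalition changes. Apply (1) to this change, conditioning on which of $i$ and $j$ are present, to obtain $\Delta$. By (3) and integration by parts,
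$$\sum_k\alpha_k=-\int_0^1p(1-p)\hat a'\,dp=\int_0^1(1-2p)\hat a\,dp=a_0-a_1.$$
The same calculation applies to $b$. ∎

The next inequality is our main tool. It does not need submodularity, and it holds with equality for additive utilities.

**Theorem 1 (Total Effect of a Transfer).** *For every monotone utility,*
$$\|\Delta\|^2\le 2w(x)\,\varphi\le 2w(x)^2 .$$

*Proof.* The case $w(x)=0$ is trivial. Otherwise, rescale so that $w(x)=1$. Then $a$ and $b$ take values in $[0,1]$, so $\varphi\le1$, which is the second inequality. Put
$$\bar a=a_0+a_1,\qquad \sigma_a=2a_1-\bar a^2,$$
and define $\bar b,\sigma_b$ likewise. With $\sigma=\sigma_a+\sigma_b$, we must show that $\|\Delta\|^2\le\bar a^2+\bar b^2+\sigma$.

We first bound the effect on the owners in $O$. Take independent uniform variables $u_k\in[0,1]$ and realize all the random sets together as $S_p=\{k\in O:u_k\le p\}$. Let $\tau=\int_0^1a(S_p)\,dp$, so $\mathbb E\tau=\bar a$.

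A function $h:[0,1]\to[0,1]$ with integral $\tau$ satisfies $\int p\,h\ge\tau^2/2$ and $\int(1-p)h\ge\tau^2/2$. Indeed, each integral is smallest when $h$ is the indicator of an end interval. Taking expectations gives $2a_1\ge\mathbb E\tau^2$ and $2a_0\ge\bar a^2$. Hence
$$\operatorname{Var}\tau\le\sigma_a=2\bar a-2a_0-\bar a^2\le2\bar a(1-\bar a). \tag{4}$$

Since $\mathbb E[(u_k-\frac12)\mathbf 1_{u_k\le p}]=-p(1-p)/2$, we have $\operatorname{Cov}(\tau,u_k)=\alpha_k/2$. The variables $\sqrt{12}\,(u_k-\frac12)$ are orthonormal, so Bessel's inequality gives $3\sum_k\alpha_k^2\le\operatorname{Var}\tau\le\sigma_a$. The same holds for $b$, and the triangle inequality yields
$$\sum_{k\in O}\Delta_k^2\le\tfrac13\bigl(\sqrt{\sigma_a}+\sqrt{\sigma_b}\bigr)^2\le\tfrac23\sigma. \tag{5}$$

Next consider $i$ and $j$. Let $P=a_1-b_1$ and $Q=a_0-b_0$, so that $\bar a-\bar b=P+Q$. Then
$$\Delta_i^2+\Delta_j^2=(\bar a-P)^2+(\bar b+P)^2=\bar a^2+\bar b^2-2PQ.$$
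If $PQ\ge0$, then (5) finishes the proof.

Suppose that $PQ<0$, and put $s=(\bar a+\bar b)/2$. By definition,
$$\tfrac12(\sigma_a-\sigma_b)=(1-s)P-sQ.$$
The right side is nonzero, so $\sigma>0$. By (4) and concavity, $\sigma\le4s(1-s)$. The inequality $(X+Y)^2\ge4XY$ now gives
$$\tfrac14(\sigma_a-\sigma_b)^2\ge-4s(1-s)PQ\ge-\sigma PQ.$$
Put $\theta=2\sqrt{\sigma_a\sigma_b}/\sigma$. Combining the last display with the first inequality of (5),
$$-2PQ+\sum_{k\in O}\Delta_k^2\le\sigma\Bigl(\frac{1-\theta^2}{2}+\frac{1+\theta}{3}\Bigr)\le\frac89\,\sigma .$$
This completes the proof. ∎

## 3 Balancing Methods

### 3.1 Transferring from the Richest to the Poorest

For a vector $t$, call $y=\psi(A)-t$ the **surplus**. Under a submodular utility, an owner who gives up an entry passes value to the others, and an owner who receives one draws value from them. If the giver has the largest surplus and the receiver the smallest, all of this value moves toward smaller surpluses. Theorem 1 bounds how far it can overshoot.

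**Theorem 2 (Descent).** *Let $U$ be monotone and submodular, and let $t\in\mathbb R^n$. Let $i\ne j$ be owners of maximum and minimum surplus, respectively. Transferring any $x\in A_i$ to $j$ gives*
$$\|y+\Delta\|^2\le\|y\|^2-2\bigl(y_i-y_j-w(x)\bigr)\varphi .$$

*Proof.* Submodularity makes $a$ and $b$ nonincreasing, so $\alpha_k,\beta_k\ge0$. Using $y_j\le y_k\le y_i$ and Lemma 1,
$$\begin{aligned}\langle y,\Delta\rangle&\le-y_i(a_0+b_1)+y_j(b_0+a_1)+y_i(a_0-a_1)-y_j(b_0-b_1)\\&=-(y_i-y_j)\varphi .\end{aligned}$$
Expand $\|y+\Delta\|^2$ and apply Theorem 1. ∎

This suggests the following procedure.

> **Algorithm 1: Balancing by Transfers**
>
> **Input:** an allocation $A$, a target $t$, and a tolerance $0\le\varepsilon\le1$.
>
> 1. Find owners $i$ and $j$ of maximum and minimum surplus.
> 2. If $y_i-y_j\le(1+\varepsilon)L$, return $A$.
> 3. Transfer an arbitrary entry from $i$ to $j$, and go to step 1.

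Step 3 is always possible. The surpluses sum to zero, so at that step $\psi_i>t_i\ge0$, and $A_i$ is nonempty.

**Theorem 3 (Optimal Balancing).** *Let $U$ be monotone and either submodular or supermodular. Algorithm 1 terminates from every starting allocation, whatever choices it makes. For $\varepsilon>0$, it uses $O(m^4/\varepsilon)$ transfers.*

*In particular, every target $t$ has an allocation with $\max_k y_k-\min_k y_k\le L$, and hence $|\psi_k-t_k|\le L$ for all $k$. The equal target gives $\Psi_{ij}\le L$ for all $i,j$. This last bound is best possible for every $n$.*

*Proof.* Assume that $U$ is submodular. Among any $m+1$ consecutive transfers, some entry moves twice. Take two successive moves of this entry, the first from $i$ to $j$ and the second from $j$.

Just before the first move, $y_i-y_j>L$. Just before the second, $y_i-y_j\le0$. Thus at most $m$ transfers change $y_i-y_j$ by more than $L$ in total. By Theorem 1, a transfer of weight $\varphi$ changes it by at most $\sqrt2\|\Delta\|\le2\sqrt{L\varphi}$. By Cauchy–Schwarz, these transfers have total weight greater than $L/(4m)$.

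By Theorem 2, no transfer increases $\|y\|^2$, and every block of $m+1$ transfers strictly decreases it. There are finitely many allocations, so the algorithm terminates.

For $\varepsilon>0$, each block decreases $\|y\|^2$ by at least $2\varepsilon L\cdot L/(4m)$. Initially,
$$\|y\|^2\le\|\psi\|^2+\|t\|^2\le2U(D)^2\le2m^2L^2.$$
Hence there are at most $4m^3/\varepsilon$ complete blocks.

For optimality, take a single entry of value $L$. Its owner leads every other owner by exactly $L$. ∎

### 3.2 Arbitrary Monotone Utilities

Without submodularity, the numbers $\alpha_k$ and $\beta_k$ can have either sign, and Theorem 2 fails (see Section 6). We instead cut a line of entries at a fixed point and round at random, following the scheme of [5, 6]. Theorem 1 lets us control the rounding errors of all owners together. For use in Section 4, we allow some entries to be locked in place.

**Lemma 2 (Rounding).** *Let $\Lambda_1,\dots,\Lambda_n\subseteq D$ be disjoint, and suppose that $R=D\setminus\bigcup_k\Lambda_k$ is nonempty. Put $\lambda=\max_{x\in R}w(x)$, and let $t\in\mathbb R^n$. There is a random allocation with $A_k\supseteq\Lambda_k$ for all $k$ whose mean Shapley vector $\mu$ has the following properties.*

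1. *Every owner who receives an entry of $R$ with positive probability minimizes $\mu_k-t_k$.*
2. $\mathbb E\|\psi(A)-\mu\|^2\le(n-1)\lambda^2/2$.

*Proof.* Represent the entries of $R$ by consecutive unit intervals in $[0,|R|]$. A point $z$ of the simplex $Z=\{z\ge0:\sum_kz_k=|R|\}$ cuts this line into consecutive pieces of lengths $z_1,\dots,z_n$. Independently give each entry to owner $k$ with probability equal to the length of its overlap with piece $k$. The resulting mean $\mu(z)$ is continuous in $z$.

By Brouwer's theorem, the map sending $z$ to the Euclidean projection of $z-(\mu(z)-t)$ onto $Z$ has a fixed point. At this point, $\langle\mu(z)-t,z'-z\rangle\ge0$ for all $z'\in Z$. Hence every $k$ with $z_k>0$ minimizes $\mu_k-t_k$, proving property 1.

Let $A^{(x)}$ be obtained from $A$ by redrawing the owner of $x$. The Efron–Stein inequality [8], summed over coordinates, states that
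$$\mathbb E\|\psi(A)-\mu\|^2\le\tfrac12\sum_{x\in R}\mathbb E\|\psi(A)-\psi(A^{(x)})\|^2 .$$
If $x$ has $q_x$ possible owners, redrawing changes its owner with probability at most $1-1/q_x\le(q_x-1)/2$. There are $n-1$ cuts, so $\sum_x(q_x-1)\le n-1$. By Theorem 1, each change of owner contributes at most $2\lambda^2$. Property 2 follows. ∎

**Theorem 4 (Mean-Square Balancing).** *For every monotone utility and every target $t$, some allocation satisfies*
$$\|\psi-t\|^2\le\frac{n-1}{2}L^2 .$$
*For the equal target, this says that the average of $\Psi_{ij}^2$ over all pairs of owners is at most $L^2$. The displayed bound is exact for $n=2$ and optimal within a factor $2$ for every $n$.*

*Proof.* Apply Lemma 2 with nothing locked. The numbers $\mu_k-t_k$ sum to zero. An owner who never receives an entry has $\mu_k-t_k=-t_k\le0$. Every other owner attains the minimum, which is also at most zero. Therefore $\mu=t$, and some outcome meets the bound.

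The statement about pairs follows from the identity
$$\sum_{i<j}(y_i-y_j)^2=n\|y\|^2\qquad\text{when }\sum_ky_k=0. \tag{6}$$

For the lower bound, take the equal target and an additive utility with $\lfloor n/2\rfloor$ entries of value $L$. Every allocation has
$$\|\psi-t\|^2\ge\frac{\lfloor n/2\rfloor\lceil n/2\rceil}{n}L^2\ge\frac{n-1}{4}L^2.$$
For $n=2$, the middle expression equals the upper bound. ∎

## 4 Short Counterfactual Explanations

A small difference need not have a short explanation, since the richer owner may hold only entries of tiny value. We give two ways of ensuring that each owner holds entries strong enough to reverse its advantages.

### 4.1 Locking the Most Valuable Entries

Let $\rho=\max_x w(x)/\ell(x)$, with $0/0=1$. For a submodular utility, $1-1/\rho$ is the total curvature [9]. Different entries may have arbitrarily different values even when $\rho=1$. The idea of treating the most valuable items separately comes from discrepancy-based fair division [10].

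**Theorem 5 (Explanations and Curvature).** *Let $U$ be monotone with $\rho<\infty$.*

1. *If $U$ is submodular or supermodular, some allocation has $c(i,j)\le\lfloor\rho/2\rfloor+1$ for all $i,j$. In particular, if $\rho<2$, every advantage is explained by one entry.*
2. *In general, for every integer $K\ge1$ there is an allocation in which at most a fraction $(\rho/2K)^2$ of the unordered pairs of owners have an explanation size above $K$.*

*Proof.* In part 1, assume that $U$ is submodular and put $K=\lfloor\rho/2\rfloor+1$. In either part, if $m\le Kn$, give each owner at most $K$ entries and we are done.

Otherwise, lock the $Kn$ entries of largest $w$, giving a set $\Lambda_k$ of $K$ of them to each owner $k$. Let $R$ be the remaining entries and $\lambda=\max_{x\in R}w(x)$. Call an owner a *holder* if it has an entry of $R$.

A non-holder $i$ has $c(i,j)\le|A_i|=K$. Every locked entry has $\ell(x)\ge\lambda/\rho$, so by (2), transferring $\Lambda_i$ to $j$ lowers $\Psi_{ij}$ by at least $2K\lambda/\rho$. Thus
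$$c(i,j)>K\quad\Longrightarrow\quad i\text{ is a holder},\quad\Psi_{ij}>0,\quad\Psi_{ij}\ge2K\lambda/\rho. \tag{7}$$

*Part 1.* Call a pair $(A,t)$, with $t\in\mathbb R^n$, admissible if $A$ respects the locks and every holder $k$ has $t_k=\min_lt_l$. For each $A$, the admissible vectors form a nonempty closed set. Hence some admissible pair minimizes $\|y\|^2$, where $y=\psi(A)-t$. Every minimizer has three properties:

- $\sum_ky_k=0$, since we may add a constant to $t$.
- If $y_k>0$, then $k$ is a holder, since otherwise we could raise $t_k$.
- If $y_k<0$, then $t_k=\min_lt_l$, since otherwise we could lower $t_k$.

Let $i$ and $j$ have maximum and minimum surplus, and suppose that $y_i-y_j>\lambda$. Then $y_i>0>y_j$. So $i$ has an entry of $R$, and transferring it to $j$ preserves admissibility.

By Theorem 2 and minimality, this transfer has weight zero. By Theorem 1, it leaves $y$ unchanged, so the new pair is again a minimizer. Repeating the transfer makes $i$ a non-holder with $y_i>0$, a contradiction.

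Hence all surpluses lie within $\lambda$ of one another. For any holder $i$ and any owner $j$, we have $t_i\le t_j$, so $\Psi_{ij}\le y_i-y_j\le\lambda$. Since $2K/\rho>1$, the conditions in (7) cannot all hold.

*Part 2.* Apply Lemma 2 with $t=0$. Choose an outcome for which $\xi=\psi(A)-\mu$ satisfies $\|\xi\|^2\le(n-1)\lambda^2/2$. A holder $i$ has $\mu_i\le\mu_j$, so $\Psi_{ij}\le\xi_i-\xi_j$.

If $\lambda=0$, no pair satisfies (7). Otherwise, each pair satisfying (7) has $(\xi_i-\xi_j)^2\ge(2K\lambda/\rho)^2$. By (6), the average of $(\xi_i-\xi_j)^2$ over all pairs is at most $\lambda^2$. Markov's inequality finishes the proof. ∎

### 4.2 Dealing the Entries Greedily

Duplicate records can make $\rho$ infinite. For submodular utilities, the following procedure still gives a bound independent of the data. During the procedure, Shapley values are computed from the entries dealt so far.

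> **Algorithm 2: Greedy Dealing**
>
> 1. Start with $A_k=\emptyset$ for all $k$.
> 2. While entries remain, choose an owner $k$ of minimum Shapley value. Give it a remaining entry $x$ that maximizes $U(x\mid A_k)$.

For a supermodular utility, run the algorithm on $U^*$. Write $H_r=1+\frac12+\dots+\frac1r$, with $H_0=0$.

**Theorem 6 (Explanations Independent of the Data Size).** *For every monotone submodular or supermodular utility, Algorithm 2 returns an allocation with*
$$c(i,j)\le K:=\lfloor(n-1)(1+H_{n-2})\rfloor+1\qquad\text{for all }i,j.$$

*Proof.* Assume that $U$ is submodular, and fix an owner $i$. If $|A_i|\le K$ at the end, there is nothing to prove. Otherwise, let $\eta$ be the gain in $U(A_i)$ from the last pick of $i$. By submodularity and the greedy rule:

- Every pick of $i$ raised $U(A_i)$ by at least $\eta$.
- Every entry $x$ dealt after the last pick of $i$ has $U(x\mid A_i)\le\eta$.

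We follow the advantages $d_j=\Psi_{ij}$ for $j\ne i$. Just before the last pick of $i$, all of them are at most zero. By (2), just after it they are all at most $\eta$.

Consider a later step, in which owner $k\ne i$ picks $x$. Before this step, $d_k$ is the largest advantage. Put $h(S)=U(x\mid A_S)$, which is nonincreasing in $S$. For $S\subseteq N\setminus\{i,k\}$, define
$$g(S)=h(S+i+k),\qquad \kappa=\int_0^1\hat g\,dp\le\eta .$$
By (2), $d_k$ falls by $\int_0^1\mathbb E\,h(S_p+k)\,dp\ge\kappa$. For $j\notin\{i,k\}$, with $S_p\subseteq N\setminus\{i,j,k\}$, the change in $d_j$ is
$$\int_0^1p\,\mathbb E[h(S_p+k+i)-h(S_p+k+j)]\,dp\le\int_0^1p\,\mathbb E[g(S_p)-g(S_p+j)]\,dp .$$
The right sides are nonnegative. By (3), their sum over $j$ is
$$-\int_0^1p\,\hat g'\,dp=\kappa-\hat g(1)\le\kappa.$$
So the largest advantage falls by at least $\kappa$, while the increases in the others total at most $\kappa\le\eta$.

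We now use the harmonic invariant of the cup game [11]. We claim that, from the last pick of $i$ onward, the average of any $s$ advantages is at most
$$\gamma_s=\eta\Bigl(1+\sum_{r=s}^{n-2}\frac1r\Bigr),\qquad 1\le s\le n-1.$$
This holds initially. Consider a later step and a set $J\subseteq N-i$ of size $s$. If $k\in J$, the sum over $J$ does not increase. If $k\notin J$, then before the step the average over $J$ is at most the average over $J+k$, hence at most $\gamma_{s+1}$. After the step it is at most $\gamma_{s+1}+\eta/s=\gamma_s$. This proves the claim.

At the end, therefore, $\Psi_{ij}\le\eta(1+H_{n-2})$ for every $j$. If $\eta=0$, owner $i$ has no advantage.

If $\eta>0$, transfer the last $K$ picks of $i$ to $j$. This lowers $U(A_i)$ by at least $K\eta$. In (2), the event $S_p=\emptyset$ has total weight $\int_0^1(1-p)^{n-2}dp=1/(n-1)$. All other terms move in the same direction by monotonicity. Hence $\Psi_{ij}$ falls by at least $K\eta/(n-1)>\eta(1+H_{n-2})$ and becomes negative. ∎

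## 5 Related Work

Si and Pei [3] introduced counterfactual explanations of the Shapley value and studied how to compute one for a given pair of owners. We use their definition and their differential formula, and ask about all pairs at once.

The closest results are in fair division. If owner $i$ is paid $U(A_i)$, a spread of at most $L$ follows from Lipton et al. [12]. Cookson et al. [13] recently obtained this spread with bundles of nearly equal sizes. In that setting, a transfer does not affect third parties. Theorem 3 attains the same optimal spread although each payment depends on every bundle. Its rich-to-poor rule goes back to Dalton [14].

Connor et al. [4] proved that general additive externalities permit envy-freeness up to $\Theta(\sqrt n)$ items, and no better. Theorems 3 and 5 show that the externalities created by Shapley payments can be handled with no dependence on $n$.

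Hollender et al. [5] and Dupré la Tour and Fujii [6] combine a topological argument with independent rounding to obtain $O(\sqrt{n\log n})$ bounds for non-additive discrepancy. Lemma 2 follows their plan. The new ingredient is Theorem 1, which bounds the squared error summed over all owners.

Several works on the Shapley value ask different questions. De, Diakonikolas and Servedio [15] design a weighted voting game with prescribed values, whereas our utility is fixed and only ownership changes. Segal [16] studies the effect of integration contracts between players. Czarnecki et al. [17] round Shapley payoffs to indivisible objects. To our knowledge, none of these works balances the Shapley values themselves by reallocating indivisible resources.

## 6 Limitations and Extensions

Theorem 2 does not extend to all monotone utilities. Let five owners hold $2r,2r,2r,r,r$ ordinary entries, and let owner 1 also hold a special entry $x$. Put $Z=A_2\cup A_3\cup A_4\cup\{x\}$ and
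$$U(X)=|X\setminus\{x\}|+\mathbf 1[X=Z].$$
This utility is monotone with $L=2$, and $\psi=(2r,2r,2r,r,r)$. Moving $x$ from owner 1 to owner 4 adds $1/30$ to owners 2, 3 and 4, and takes $1/20$ from owners 1 and 5. For the equal target, $\langle y,\Delta\rangle=r/60>0$. Inequality therefore increases, however large the gap $r$ is.

For arbitrary monotone utilities, Theorem 4 bounds the largest difference only by $L\sqrt{n-1}$. We do not know whether $O(L)$ is always attainable. We also do not know whether, for all monotone utilities, the explanation sizes can be bounded by a function of $n$ alone. We have no lower bounds matching Theorems 5 and 6.

Finally, our algorithmic bounds count transfers and picks. Both algorithms need the current Shapley values, which are costly to compute. Theorems 4 and 5 are existence results.

## 7 Conclusion

A transfer between two owners disturbs the whole coalition, but its total effect obeys a sharp bound independent of the coalition's size. As a result, any division of the revenue can be realized to within one entry's marginal value. This holds for every owner under submodular or supermodular utilities, and in root mean square under all monotone utilities. In the first two cases, the data can also be allocated so that every counterfactual explanation has a size independent of the amount of data.

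## References

[1] L. S. Shapley. A value for n-person games. *Contributions to the Theory of Games II*, 1953.

[2] R. Jia et al. Towards efficient data valuation based on the Shapley value. *AISTATS*, 2019.

[3] M. Si and J. Pei. Counterfactual explanation of Shapley value in data coalitions. *PVLDB* 17(11):3332–3345, 2024. arXiv:2507.01267.

[4] F. Connor, M. Dupré la Tour, V. V. Narayan, and Š. Schierreich. Tight asymptotic bounds for fair division with externalities. arXiv:2601.13287, 2026.

[5] A. Hollender, P. Manurangsi, R. Meka, and W. Suksompong. Discrepancy beyond additive functions with applications to fair division. arXiv:2509.09252, 2025.

[6] M. Dupré la Tour and K. Fujii. Discrepancy and fair division for non-additive valuations. arXiv:2509.16802, 2025.

[7] G. Owen. Multilinear extensions of games. *Management Science* 18, 1972.

[8] J. M. Steele. An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics* 14, 1986.

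[9] M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm. *Discrete Applied Mathematics* 7, 1984.

[10] P. Manurangsi and W. Suksompong. Almost envy-freeness for groups: Improved bounds via discrepancy theory. *Theoretical Computer Science* 930, 2022.

[11] P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. *STOC*, 1987.

[12] R. Lipton, E. Markakis, E. Mossel, and A. Saberi. On approximately fair allocations of indivisible goods. *EC*, 2004.

[13] B. Cookson, J. de Raaij, M. Dupré la Tour, and N. Shah. Balanced fair division. arXiv:2612.29275, 2026.

[14] H. Dalton. The measurement of the inequality of incomes. *Economic Journal* 30, 1920.

[15] A. De, I. Diakonikolas, and R. A. Servedio. The inverse Shapley value problem. arXiv:1212.5132, 2012.

[16] I. Segal. Collusion, exclusion, and inclusion in random-order bargaining. *Review of Economic Studies* 70, 2003.

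[17] M. Czarnecki, M. Korniak, O. Skibski, and P. Skowron. Fair indivisible payoffs through Shapley value. arXiv:2510.24906, 2025.
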